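# The price of distribution shift for multi Q-learning with linear function approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed data distribution and enough lookahead, multi Q-learning finds a nearly best linear approximation of the optimal value. We determine how much of this guarantee survives when the distribution moves. Suppose that the covariance of the $k$ features stays within a factor $1\pm\rho$ of a matrix with condition number $\kappa$. For deep lookahead, the worst-case ratio of the asymptotic error to the best approximation error is $(1-\rho^2)^{-k/2}$ as a function of $k$, up to a factor $O(\sqrt k)$. As a function of $\kappa$, it is $\kappa^{\beta(\rho)+o(1)}$, where

$$\beta(\rho)=\frac12\cdot\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}} .$$

Both lower bounds are attained by $\varepsilon$-greedy exploration with two actions. They hold almost surely, from every initialization and at every depth. We also show that, in the mean dynamics, combining shift with a target network raises the depth needed for convergence from $O(\log k)$ to $\Theta(k)$.

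## 1 Introduction

Q-learning with linear features can diverge because its targets depend on its own estimates. Carvalho, Santos and Melo (2023) weaken this dependence by looking $n$ steps ahead. They show that the projected $n$-step Bellman operator contracts for large $n$, and that its fixed point approaches the best approximation of the optimal value. Their algorithm, multi Q-learning, is analyzed under a fixed data distribution. They identify this as their most restrictive assumption, and their control experiments use $\varepsilon$-greedy exploration, which violates it.

When the data depend on the estimates, linear methods can oscillate forever within a bounded region (Gordon, 2001). Little is known about the size of that region (Zhang et al., 2023). Deep lookahead and a mild shift might be expected to make it small, since the targets are then almost exact and each distribution encountered has an accurate fixed point.

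We show that the region can be exponentially large for every fixed positive amount of shift. Our contributions are:

- Upper bounds on the asymptotic error under adaptive shift, in terms of the number of features and of their conditioning.
- Two-action examples in which $\varepsilon$-greedy exploration attains the base of the first bound and the exponent of the second, whatever the depth.
- The leading term of the depth needed to stabilize the mean dynamics with a target network.

## 2 Background

Consider a finite Markov decision problem (MDP) with discount $\gamma\in(0,1)$, Bellman operator $\mathbf H$ and optimal action value $q^*$. The operator $\mathbf H^n$ fixes $q^*$ and contracts the supremum norm by $\gamma^n$. We write $z$ for a state-action pair, $\phi(z)\in\mathbb R^k$ for its features, and $q_\omega=\phi^T\omega$. The Euclidean norm is $|\cdot|$, the matrix norm $\|\cdot\|$ is spectral, and $\|f\|_\mu^2=\mathbb E_\mu[f^2]$.

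### 2.1 Multi Q-learning

At time $t$, a distribution $\mu_t$ is selected, possibly as a function of the past, from a compact set $\mathcal M$ of fully supported distributions. The algorithm draws $z_t\sim\mu_t$ and performs the update

$$\omega_{t+1}=\omega_t+\alpha_t\phi(z_t)\big(\tau_{t+1}-q_{\omega_t}(z_t)\big).$$

**Assumption 1.** The learning rates are deterministic and positive, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Given the past and $z_t$, the target has mean $(\mathbf H^nq_{\omega_t})(z_t)$. Moreover, $|\tau_{t+1}|\le C(1+|\omega_t|)$ for a constant $C$.

The maximum over one sampled search tree satisfies this assumption in deterministic MDPs, but is generally biased in stochastic ones. Our lower bounds hold for that target too.

By *$\varepsilon$-greedy data* we mean that $\mu_t$ is the law of the pair visited at a uniformly chosen step of a fixed-length episode. The episode starts from a fixed state. Its policy acts uniformly with probability $\varepsilon$ and otherwise greedily for $q_{\omega_t}$, with ties going to a fixed action.

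### 2.2 Distribution shift

**Assumption 2.** For some $\rho\in[0,1)$ and some $\Sigma\succ0$ with condition number at most $\kappa$,

$$(1-\rho)\Sigma\preceq\mathbb E_\mu[\phi\phi^T]\preceq(1+\rho)\Sigma\qquad\text{for all }\mu\in\mathcal M .$$

We call $\rho$ the *shift*. The two errors to be compared are

$$\mathrm{Err}=\limsup_{t\to\infty}\|q^*-q_{\omega_t}\|_{\mu_t},\qquad \Delta=\min_\omega\max_{\mu\in\mathcal M}\|q^*-q_\omega\|_\mu .$$

If $\mathcal M$ is a single distribution, the guarantee of Carvalho et al. reads $\mathrm{Err}\le(1+o(1))\Delta$ as $n\to\infty$.

Finally, let $L$ be a constant such that $\|q^*-q_\omega\|_\infty\le L\|q^*-q_\omega\|_\mu$ for all $\omega$ and all $\mu\in\mathcal M$. If all probabilities are at least $\mu_{\min}$, then $L=\mu_{\min}^{-1/2}$ works. Rescaling $\omega$ shows that also $\|q_\omega\|_\infty\le L\|q_\omega\|_\mu$.

## 3 Gradient flow under shift

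In whitened coordinates, the mean update is a perturbation of $\dot u=-\Sigma B(t)u$, where $B(t)$ is symmetric and $\|B(t)-I\|\le\rho$. The quantity $|u|$ measures the error in the values. We first bound how large it can become.

**Proposition 1.** Let $0\le r<1$ and $\delta>0$. Let $u:(-\infty,0]\to\mathbb R^k$ be a bounded solution of

$$\dot u=\Sigma(v-u),\qquad |v|\le r|u|+b .$$

Then $|u(0)|\le\Gamma(r)\,b$, where

$$\Gamma(r)=\min\Big\{\sqrt{e(k+1)}\,(1-r^2)^{-(k+1)/2},\ \ C_{r,\delta}\,\kappa^{\beta(r)+\delta}\Big\}.$$

For comparison, the usual quadratic Lyapunov function gives $\sqrt\kappa/(1-r)$. The exponent $\beta(r)$ is always below $1/2$, and behaves like $r^2/8$ for small $r$.

For the converse, define a *$\rho$-schedule* in dimension $d$ to consist of:

- a diagonal matrix $\Lambda$ with diagonal entries in $[1,\kappa]$, and a unit vector $y$;
- symmetric matrices $B_1,\dots,B_m$ with $\|B_j-I\|\le\rho$;
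- durations $t_1,\dots,t_m>0$ whose sum is at most one.

Its *gain* is $G=|Wy|$, where $W=e^{-t_m\Lambda B_m}\cdots e^{-t_1\Lambda B_1}$.

**Proposition 2.** Let $\rho\in(0,1)$ and $\delta>0$.

(a) For every $d\ge2$, there is a $\rho$-schedule with $m=d-1$ and $G\ge\frac12(1-\rho^2)^{-(d-1)/2}$, for some $\kappa$.

(b) For every large $\kappa$, there is a $\rho$-schedule with $d=O(\log\kappa)$ and $G\ge\kappa^{\beta(\rho)-\delta}$.

In both constructions, each change of distribution makes a faster coordinate respond to the error held in the slower ones. The distribution changes again before the slower coordinates can recover, so the error compounds.

## 4 Multi Q-learning under shift

**Theorem 1.** Under Assumptions 1 and 2, suppose that $\rho+2L\gamma^n\le r<1$. Almost surely, the iterates are bounded and

$$\mathrm{Err}\le\big(1+5\Gamma(r)\big)\Delta .$$

On the event that $\mu_t$ converges, $q_{\omega_t}$ converges almost surely to the fixed point of the projected operator $\operatorname{Proj}\mathbf H^n$ for the limiting distribution.

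The last assertion confirms, under Assumption 1, a conjecture in Section 4 of Carvalho et al. Our main result shows that the loss in the first assertion does occur. Let $\Delta_0=\max_{\mu\in\mathcal M}\|q^*\|_\mu$ be the error of the zero function, so that $\Delta_0\ge\Delta$.

**Theorem 2.** Fix $\rho,\gamma,\varepsilon\in(0,1)$ and $\delta>0$. Each MDP below satisfies Assumption 2 with shift $\rho$ and has $\Delta_0>0$. Under Assumption 1, each bound holds almost surely, for every depth $n\ge1$ and every $\omega_0$.

(a) For every large $k$, there is a two-action MDP with $k$ features, $O(k^2\log^2k)$ states and $q^*\in\{0,1\}$ on which $\varepsilon$-greedy data give

$$\mathrm{Err}\ge c_\rho\,(1-\rho^2)^{-k/2}\,\Delta_0,\qquad c_\rho>0 .$$

(b) For every large $\kappa$, there is a two-action MDP with $O(\log\kappa)$ features, condition number at most $\kappa$ and $q^*\in\{0,1\}$ on which $\varepsilon$-greedy data give

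$$\mathrm{Err}\ge\kappa^{\beta(\rho)-\delta}\,\Delta_0 .$$

(c) The inequality in (a) also holds in a one-action MDP, for a deterministic sequence $\mu_t$ that depends on the learning rates. This sequence satisfies $|\mu_t(z)/\bar\mu(z)-1|\le\rho$ for all $t$ and $z$, with $\bar\mu$ fixed.

Once $L\gamma^n\le1/k$, Theorem 1 and part (a) agree up to $O(\sqrt k)$. As $n\to\infty$, Theorem 1 and part (b) have the same exponent. For example, if the covariance varies by a factor of four, then $\rho=3/5$, and the two rates are $(5/4)^k$ and $\kappa^{1/18}$. Part (c) shows that changing each sampling probability by at most one percent already allows exponential error. The proofs also cover SARSA, and regression on exact values of $q^*$.

*Proof sketch.* We make the learner run the schedules of Proposition 2 on itself. Two additional weights form a clock. The greedy actions at the start of an episode reveal which sector of the plane contains the clock. Majority votes carry this information through the exploration noise and select the distribution of the final rewarding state. That distribution applies one piece of the schedule and pushes the clock toward the next sector. The clock has a globally attracting cycle that spends exactly the prescribed time in each sector. The targets at the rewarding states are already exact, so more lookahead does not help. Appendix A.3 gives the full proof.

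### 4.1 Target networks

A target network can store a large error and feed it back. With refresh period $T$, the mean dynamics are

$$\dot\omega(t)=\mathbb E_{\mu(t)}\Big[\phi\,\big(\mathbf H^nq_{\omega(T\lfloor t/T\rfloor)}-q_{\omega(t)}\big)\Big],\qquad\mu(t)\in\mathcal M. \tag{1}$$

**Theorem 3.** Consider problems that satisfy Assumption 2 and have $\Delta=0$.

(a) If $2L\gamma^n\Gamma(\rho)<1$, then $q_{\omega(t)}\to q^*$ along every solution of (1), for every $T$.

(b) Fix $\rho\in(0,1)$. If $\gamma^n(1-\rho^2)^{-(k-1)/2}>2$, there are a deterministic one-action MDP with $k$ features and $L=O(\sqrt k)$, a period $T$ and a periodic $\mu(t)$ for which (1) diverges from almost every initial point. If $\kappa$ is large and $\gamma^n\kappa^{\beta(\rho)-\delta}>1$, such an example exists with condition number at most $\kappa$ and $k=O(\log\kappa)$.

For fixed $\rho$ and $\gamma$, and $L$ polynomial in $k$, the worst-case depth needed is therefore

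$$\frac{k\log\frac1{1-\rho^2}}{2\log(1/\gamma)}+O(\log k).$$

With shift alone (Theorem 1), or with a target network alone ($\rho=0$), depth $O(\log k)$ suffices. In terms of conditioning, with $L=\kappa^{o(1)}$, the threshold is $(\beta(\rho)+o(1))\log\kappa/\log(1/\gamma)$.

## 5 Related work

### 5.1 Convergence results

**Lookahead.** Carvalho et al. (2023) is our starting point. Lim and Lee (2025) give upper and lower bounds on the horizon that stabilizes multi-step off-policy prediction. Both works keep the sampling distribution fixed.

**Convergence to a region.** Gordon (2001) proves boundedness for a trajectory-based form of SARSA. Zhang et al. (2023) bound the limiting region of projected SARSA with Lipschitz policies. Meyn (2024) proves ultimate boundedness of Q-learning under a modified softmax policy, and Liu et al. (2025) add rates. Gopalan and Thoppe (2022) analyze $\varepsilon$-greedy learning through differential inclusions, as we do, and exhibit oscillation and poor limits. We know of no earlier lower bound on the value error that grows with $k$ or $\kappa$ at a fixed level of shift.

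**Target networks.** Lee (2026) studies how target updates can stabilize linear Q-learning under fixed sampling. Theorem 3 shows that they can destabilize it under shift.

### 5.2 Time-varying gradient flows

Banman et al. (2022) show that covariate shift can make gradient descent with momentum diverge through resonance. Our examples use no momentum.

The flow in Section 3 is a finite-dimensional parabolic equation with coefficients that are rough in time, and we borrow several ideas from that subject. Treating $I-B(t)$ as a perturbation follows Meyers (1963). The counterexamples of Fackler (2017), Mooney (2021) and Bechtel et al. (2024) choose a solution first and then fit coefficients to it, and the last two use self-similar solutions. Proposition 2(b) uses both devices. The Neumann-series weight in Proposition 1 is a version of Rubio de Francia's iteration, and Lemma 1 uses Schur's test.

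## 6 Conclusion

Lookahead keeps multi Q-learning bounded under distribution shift, but no depth restores the accuracy it has with fixed data. The worst-case loss has base $(1-\rho^2)^{-1/2}$ in the dimension and exponent $\beta(\rho)$ in the condition number.

### 6.1 Limitations

The errors in Theorem 2 are recurring excursions of the value estimates. We make no claim about time-averaged error or the return of the greedy policy. The examples are ill-conditioned, as Theorem 1 requires. Samples are drawn afresh from $\mu_t$, and Theorem 3 concerns the mean dynamics only.

### 6.2 Future work

A factor $O(\sqrt k)$ separates the two bounds in the dimension. We also do not know whether $\beta(\rho)$ remains the right exponent under the pointwise constraint of Theorem 2(c).

## A Appendix

### A.1 Background

We use the following pathwise consequence of Benaïm et al. (2005, Proposition 1.3, Lemma 3.5 and Theorem 3.6).

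**Theorem 0.** Let $F$ be a set-valued map on $\mathbb R^k$ with closed graph, nonempty compact convex values and at most linear growth. Let $u_{t+1}=u_t+\alpha_t(f_t+M_{t+1})$ be a bounded sequence. Suppose that $\alpha_t\to0$, $\sum\alpha_t=\infty$, $\operatorname{dist}(f_t,F(u_t))\to0$, and $\sum\alpha_tM_{t+1}$ converges. Then every limit point of the sequence lies on a solution of $\dot u\in F(u)$ that is defined on all of $\mathbb R$ and consists of limit points.

Below, $M_{t+1}$ is the update direction minus its conditional mean. On the event that the iterates are bounded, the conditional variances of $\alpha_tM_{t+1}$ are summable, so the noise series converges almost surely. The same holds after taking inner products with unit vectors determined by the past.

We also use a standard closure property (Aubin and Cellina, 1984). Let $\mathbb B$ be the closed unit ball. Uniformly bounded solutions of $\dot u\in F(u)+\eta\mathbb B$, with $\eta\to0$, have a subsequence that converges locally uniformly to a solution of $\dot u\in F(u)$.

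### A.2 Gradient flow under shift

For $\lambda>0$, define $(K_\lambda h)(s)=\int_s^\infty\lambda e^{-\lambda(x-s)}h(x)\,dx$. For $\sigma\in[0,1)$, put $r_\sigma=2\sqrt\sigma/(1+\sigma)$. This is increasing in $\sigma$, and $r_\sigma=r$ exactly when $\sigma=2\beta(r)$.

**Lemma 1.** For $0<\sigma<1$ and $\lambda>0$,

$$r_\sigma^2\int_0^\infty(K_\lambda h)^2s^{\sigma-1}ds\le\int_0^\infty h^2s^{\sigma-1}ds .$$

For $\lambda=1$, equality holds at $V(s)=se^{-\theta s}$, where $\theta=(1-\sigma)/(1+\sigma)$.

*Proof.* By scaling, take $\lambda=1$. Let

$$U(s)=(K_1V)(s)=\frac{1+(1+\theta)s}{(1+\theta)^2}\,e^{-\theta s}.$$

Since $\sigma(1+\theta)=1-\theta$ and $r_\sigma^2=1-\theta^2$, the derivative of $s^\sigma e^{(1-\theta)s}$ is $r_\sigma^2e^ss^{\sigma-1}U(s)$. Therefore

$$r_\sigma^2\int_0^xe^{s-x}s^{\sigma-1}U(s)\,ds=x^{\sigma-1}V(x). \tag{2}$$

Cauchy–Schwarz gives $(K_1h)^2\le U\cdot K_1(h^2/V)$, with equality for $h=V$. Multiply by $r_\sigma^2s^{\sigma-1}$, integrate, exchange the integrals and apply (2). ∎

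**Proof of Proposition 1.** Diagonalize $\Sigma$ and rescale time so that its eigenvalues $\lambda_i$ lie in $[1,\kappa]$. Regard $u$ and $v$ as functions of $s=-t\ge0$. Boundedness gives $u_i=K_{\lambda_i}v_i$.

*The bound in $k$.* Put $\vartheta=r^2+(1-r^2)/(k+1)$. Let $P_i$ be the exponential distribution with rate $\lambda_i$, and let $R_i=\sum_{j\ge0}\vartheta^jP_i^{*j}$, where $*$ denotes convolution. Write

$$R_1*\cdots*R_k=\delta_0+w .$$

Here $\delta_0$ is the unit mass at zero, and $w$ is an absolutely continuous positive measure of mass less than $(1-\vartheta)^{-k}$.

We have $\vartheta P_i*R_i=R_i-\delta_0$, and the convolution of the other $R_j$ dominates $\delta_0$. Hence $\vartheta P_i*(\delta_0+w)\le w$ for every $i$.

By Jensen's inequality, $u_i^2\le K_{\lambda_i}(v_i^2)$. Integrating against $\delta_0+w$ and summing over $i$ gives

$$\vartheta|u(0)|^2+\vartheta\int|u|^2dw\le\int|v|^2dw\le\vartheta\int\Big(|u|^2+\frac{b^2}{\vartheta-r^2}\Big)dw ,$$

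where the last step is Cauchy–Schwarz applied to $r|u|+b$. The integrals are finite, so

$$|u(0)|^2\le\frac{b^2(1-\vartheta)^{-k}}{\vartheta-r^2}\le e(k+1)(1-r^2)^{-k-1}b^2 .$$

*The bound in $\kappa$.* Choose $\sigma<1$ with $2\beta(r)<\sigma\le2\beta(r)+2\delta$. Then choose $\nu\in(0,1)$ with $(1-\nu)r_\sigma>r$. Define $\|h\|_*^2=\int_0^\infty|h|^2s^{\sigma-1}e^{-2\nu s}ds$, which is finite for bounded $h$. The identity

$$e^{-\nu s}K_\lambda h=\frac{\lambda}{\lambda-\nu}K_{\lambda-\nu}(e^{-\nu s}h)$$

and Lemma 1 give $(1-\nu)r_\sigma\|u\|_*\le\|v\|_*$. Together with $\|v\|_*\le r\|u\|_*+b\|1\|_*$, this yields $\|v\|_*\le Cb$. By Cauchy–Schwarz,

$$u_i(0)^2\le\|v_i\|_*^2\,\lambda_i^2\int_0^\infty s^{1-\sigma}e^{-2(\lambda_i-\nu)s}ds\le C'\lambda_i^\sigma\|v_i\|_*^2 .$$

Both constants depend only on $r$ and $\delta$. Summing over $i$ finishes the proof. ∎

**Proof of Proposition 2(a).** Let $\xi_2,\dots,\xi_d$ be independent signs with $\Pr(\xi_j=1)=(1+\rho)/2$. Put $f_1=1$ and $f_j=f_{j-1}/(1+\rho\xi_j)$. This is a martingale with $\mathbb Ef_j^2=(1-\rho^2)^{1-j}$.

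Let $\psi_1=1$, and let $\psi_j$ be $f_j-f_{j-1}$ normalized in $L^2$. These variables are orthonormal. We can write $f_j=\psi^Ty_j$, where $y_j$ is supported on the first $j$ coordinates and agrees with $y_{j-1}$ on the first $j-1$. For $j=2,\dots,d$, set

$$B_j=\mathbb E\big[(1+\rho\xi_j)\psi\psi^T\big].$$

Then $\|B_j-I\|\le\rho$ and $B_jy_j=\mathbb E[\psi f_{j-1}]=y_{j-1}$.

Take $y=y_1$, $\Lambda_{ii}=S^{2i-2}$ and $t_j=S^{3-2j}$ for $j=2,\dots,d$, and let $S\to\infty$. We claim that if $u(0)\to y_{j-1}$, then the solution of $\dot u=-\Lambda B_ju$ satisfies $u(t_j)\to y_j$.

Put $w=B_ju$. Along the flow,

$$\tfrac d{dt}\,u^TB_ju=-2w^T\Lambda w,\qquad\tfrac d{dt}\,w^T\Lambda w=-2(\Lambda w)^TB_j(\Lambda w)\le0 .$$

The first identity bounds $u$ uniformly in $S$. Thus each coordinate $i<j$ moves by $O(\Lambda_{ii}t_j)=O(1/S)$. The two identities together give $t_j\,w^T\Lambda w=O(1)$ at time $t_j$, so $w_i(t_j)^2=O(1/S)$ for $i\ge j$.

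Let $\bar u$ be a limit point of $u(t_j)$. Then $\bar u-y_j$ vanishes on the coordinates $i<j$, and $B_j(\bar u-y_j)$ vanishes on the others. So $(\bar u-y_j)^TB_j(\bar u-y_j)=0$, which proves the claim. By induction, $G\to|y_d|=(1-\rho^2)^{-(d-1)/2}$. ∎

**Proof of Proposition 2(b).** Choose $\sigma\in(0,2\beta(\rho))$ with $\sigma/2>\beta(\rho)-\delta$, so that $r_\sigma<\rho$. Take $U$ and $V$ from Lemma 1. For $\zeta>0$ and $i\in\mathbb Z$, put

$$\lambda_i=e^{i\zeta},\qquad u_i(s)=\lambda_i^{\sigma/2}U(\lambda_is),\qquad v_i(s)=\lambda_i^{\sigma/2}V(\lambda_is).$$

Since $U-U'=V$, we have $\dot u_i=\lambda_i(v_i-u_i)$ in the time $t=-s$.

With $h(x)=e^{\sigma x}U(e^x)^2$,

$$\zeta s^\sigma\sum_iu_i(s)^2=\zeta\sum_ih(i\zeta+\log s).$$

This is a Riemann sum for $\int h=\int_0^\infty U^2s^{\sigma-1}ds$. Both $h$ and $h'$ decay exponentially at $\pm\infty$. The error of the sum is at most $\zeta\int|h'|$. The terms with $\lambda_is\notin[1/S,S]$ contribute $o(1)$ as $S\to\infty$, uniformly in $s$. The same statements hold for $V$, whose integral is $r_\sigma^2$ times that of $U$ by Lemma 1.

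Fix $\zeta$ small and then $S$ large, both independently of $\kappa$. Keep only the $O(\log\kappa)$ coordinates with $1\le\lambda_i\le\kappa$. For $S/\kappa\le s\le1/S$, we obtain

$$|v(s)|\le\rho|u(s)|,\qquad|u(s)|=\Theta(s^{-\sigma/2}).$$

All coordinates of $u$ and $v$ are positive, so the unit vector $w$ along $u/|u|+v/|v|$ is well defined. Set

$$B(s)=I-\frac{|v|}{|u|}\,(2ww^T-I).$$

This matrix is symmetric and continuous in $s$, with $\|B-I\|\le\rho$ and $Bu=u-v$. Hence $\dot u=-\Lambda Bu$. As $s$ decreases from $1/S$ to $S/\kappa$, the norm $|u|$ grows by a factor $\Omega(\kappa^{\sigma/2})$. Replacing $B$ by a sufficiently fine step function changes this gain arbitrarily little. ∎

### A.3 Multi Q-learning under shift

**Proof of Theorem 1.** Let $\omega^\circ$ attain $\Delta$. Put $u_t=\Sigma^{1/2}(\omega_t-\omega^\circ)$ and $\psi=\Sigma^{-1/2}\phi$. The mean update direction of $u_t$ is $\Sigma(v_t-u_t)$, where

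$$v_t=\big(I-\mathbb E_{\mu_t}[\psi\psi^T]\big)u_t+\mathbb E_{\mu_t}\big[\psi\,(\mathbf H^nq_{\omega_t}-q_{\omega^\circ})\big].$$

For $\mu\in\mathcal M$, Assumption 2 gives $|\mathbb E_\mu[\psi f]|\le\sqrt2\|f\|_\mu$ and

$$\|q_{\omega_t}-q^*\|_\mu\le\sqrt2|u_t|+\Delta. \tag{3}$$

By contraction, $\|\mathbf H^nq_{\omega_t}-q_{\omega^\circ}\|_\mu\le\Delta+L\gamma^n(\sqrt2|u_t|+\Delta)$. It follows that $|v_t|\le r|u_t|+3\Delta$.

The inner product of $\omega_t-\omega^\circ$ with its mean update direction equals $u_t^T(v_t-u_t)$. This is nonpositive outside a sufficiently large ball centered at $\omega^\circ$. Let $Y_t$ be the squared distance from $\omega_t$ to that ball. Squared distance to a ball has a Lipschitz gradient, so

$$\mathbb E[Y_{t+1}\mid\text{past}]\le Y_t+C\alpha_t^2(1+Y_t).$$

Thus $(1+Y_t)/\prod_{s<t}(1+C\alpha_s^2)$ is a nonnegative supermartingale, and the iterates are almost surely bounded.

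Apply Theorem 0 with $F(u)=\{\Sigma(v-u):|v|\le r|u|+3\Delta\}$. By Proposition 1, every limit point satisfies $|u|\le3\Gamma(r)\Delta$. The error bound follows from (3).

If $\mu_t\to\mu$, apply Theorem 0 to the mean field of $\mu$. The difference of two of its bounded solutions on $\mathbb R$ satisfies Proposition 1 with $b=0$, by the same estimates. Hence there is only one such solution. It equals its own time shifts, so it is an equilibrium, that is, a fixed point of $\operatorname{Proj}\mathbf H^n$. ∎

The constructions below use one elementary fact. If $B\succeq gg^T$ in dimension $k$, then the $2k$ vectors

$$g\pm\sqrt k\,(B-gg^T)^{1/2}e_i,\qquad i=1,\dots,k, \tag{4}$$

have mean $g$ and second moment $B$ under the uniform distribution.

**Lemma 2.** Fix $\rho,\gamma,\varepsilon\in(0,1)$, and take a $\rho$-schedule with gain $G\ge1$. There is a two-action MDP with $k=d+2$ features, $O(m^2\log^2(2m)+mk)$ states and $q^*\in\{0,1\}$ whose $\varepsilon$-greedy data satisfy Assumption 2 with shift $\rho$ and condition number $O(\kappa\log2\kappa)$. Under Assumption 1, for every $n$ and $\omega_0$, almost surely

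$$\mathrm{Err}\ge\Big(\frac{(1-\rho)G}{16}-1\Big)\Delta_0 .$$

*Proof.* Put $b=\sqrt{1-\rho}/4$.

*Step 1: the clock.* A phase $(B,g,t)$ means following $\dot w=\Lambda(g-Bw)$ for time $t$. Begin with the loading phase $(I,by,t_0)$, where $t_0=\log(4\|W\|)$. Continue with the phases $(B_j,0,t_j)$ of the schedule. Let $T$ be the total duration and put $\lambda_c=\pi/T$.

Since $w^T\Lambda^{-1}w$ does not increase during the schedule, $1\le\|W\|\le\sqrt\kappa$. Therefore $\bar\Lambda=\operatorname{diag}(\lambda_c,\lambda_c,\Lambda)$ has condition number $O(\kappa\log2\kappa)$.

Subdivide the phases into $J\le m+13$ pieces of duration at most $T/12$. Relabel them $(B_j,g_j,t_j)$, and repeat the list so that $j=1,\dots,2J$. Put $s_j=\lambda_ct_j\le\pi/12$ and $\theta_j=s_1+\dots+s_j$, with $\theta_0=0$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathcal S_j$ be the closed sector between the angles $\theta_{j-1}$ and $\theta_j$. Define

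$$p_j=be^{\mathrm i\theta_{j-1}}\frac{e^{\mathrm is_j}-e^{-s_j}}{1-e^{-s_j}}=be^{\mathrm i\theta_{j-1}}(1+\mathrm i)\frac{\int_0^{s_j}e^xe^{\mathrm ix}dx}{\int_0^{s_j}e^xdx}.$$

The first expression shows that $\dot c=\lambda_c(p_j-c)$ carries $be^{\mathrm i\theta_{j-1}}$ to $be^{\mathrm i\theta_j}$ in time $t_j$. The second shows that $b\le|p_j|\le\sqrt2b$, and that $p_j$ leads every direction in $\mathcal S_j$ by an angle in $[\pi/6,\pi/3]$. In particular, its radial and tangential components are at least $b/2$ throughout $\mathcal S_j$.

Set $\bar B_j=\operatorname{diag}(I_2,B_j)$ and $\bar g_j=(p_j,g_j)$. Then $\bar B_j-\bar g_j\bar g_j^T\succeq\frac{13}{16}(1-\rho)I$.

*Step 2: the MDP.* Write $u=\bar\Lambda^{1/2}\omega=(c,w)$, with $c\in\mathbb R^2$. The sectors are cut out by the $J$ lines through the origin at angles $\theta_1,\dots,\theta_J$. Let $\ell_i$ be their unit normals, oriented to be positive inside $\mathcal S_1$.

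An episode starts with $R$ votes for each line in turn, where $R$ is odd. In a vote for line $i$, the action $a\in\{\pm1\}$ has features $a\eta(\ell_i,0)$, with $\eta\in(0,1]$ chosen below. Ties go to $+1$. The greedy votes are then always the sign pattern of a sector containing $c$, including when $c$ is on a boundary or is zero.

Let $l$ count the lines whose majority is $-1$. The output of the votes is $l+1$ if the last majority is $+1$, and $2J+1-l$ otherwise. If all majorities agree with the greedy votes, the output is the index of their sector. The state records the step, the current tally and the running count, which takes $O(J^2R^2)$ states. We keep only reachable states.

Let $P_{ij}$ be the probability of output $j$ when the greedy pattern is that of $\mathcal S_i$. By Hoeffding's inequality, $P_{ii}\ge1-Je^{-R(1-\varepsilon)^2/2}$. For a suitable $R=O(\log J)$, the matrix $P^{-1}$ is thus close enough to $I$ in the maximum row-sum norm that

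$$B'_j=\sum_i(P^{-1})_{ji}\bar B_i,\qquad g'_j=\sum_i(P^{-1})_{ji}\bar g_i$$

satisfy $B'_j\succeq g'_j(g'_j)^T$.

After output $j$, the MDP moves uniformly to one of $2k$ *leaves*. Their features, for both actions, are $\bar\Lambda^{1/2}$ times the vectors (4) for $(B'_j,g'_j)$. Every leaf leads to an absorbing state with zero features. The last vote has reward $-\gamma$, leaves have reward $1$, and all other rewards are zero. So $q^*$ is the indicator of the leaves. Episodes have $N=JR+2$ steps, which gives full support and $\Delta_0=N^{-1/2}$.

Under greedy pattern $j$, the leaf vectors (4) have mean exactly $\bar g_j$ and second moment exactly $\bar B_j$. The feature covariance is therefore

$$N^{-1}\big(\bar\Lambda^{1/2}\bar B_j\bar\Lambda^{1/2}+\eta^2D\big),$$

where $D\succeq0$ comes from the votes and does not depend on the policy. Assumption 2 holds with $\Sigma=N^{-1}(\bar\Lambda+\eta^2D)$, which has the stated condition number for small $\eta$.

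The mean target is $1$ at each leaf, and at most $2+\|q_\omega\|_\infty$ in absolute value elsewhere. Apart from the growth bound in Assumption 1, these are the only properties of the target that we use. Sampled-tree, SARSA and exact targets share them. After absorbing $N^{-1}$ into the learning rate, the mean update direction of $u$ is

$$\bar\Lambda(\bar g_j-\bar B_ju)+O\big(\eta(1+|u|)\big)\qquad\text{for some }j\text{ with }c\in\mathcal S_j. \tag{5}$$

The implied constant is independent of $n$ and $\eta$.

*Step 3: limit paths.* Consider the event $\mathcal E=\{\limsup|u_t|\le bG/4\}$. We show that it has probability zero when $\eta$ is small.

Let $\hat c_t$ be a unit vector in the selected sector such that $c_t=|c_t|\hat c_t$. We have $|c_{t+1}|\ge\hat c_t^Tc_{t+1}$ and $\hat c_t^Tp_j\ge b/2$. On $\mathcal E$, for small $\eta$ and large $t$, (5) gives

$$|c_{t+1}|\ge|c_t|+\alpha_t\lambda_c\big(b/4-|c_t|\big)+\alpha_t(\hat c_t,0)^TM_{t+1}.$$

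The noise series converges. Adding its tail to $|c_t|$ removes the last term at the cost of an $o(1)$ inside the parentheses. Hence $\liminf|c_t|\ge b/4$.

If $\Pr(\mathcal E)>0$, Theorem 0 therefore yields a solution on $\mathbb R$ of

$$\dot u\in\operatorname{conv}\{\bar\Lambda(\bar g_j-\bar B_ju):c\in\mathcal S_j\}+C\eta\mathbb B$$

that stays in the compact set $\mathcal K=\{|u|\le bG/4,\ |c|\ge b/4\}$. By the closure property, it suffices to exclude such a solution for $\eta=0$. The resulting choice of $\eta$ does not depend on $n$, $\omega_0$ or the learning rates.

*Step 4: no path stays in $\mathcal K$.* Suppose that one does, with $\eta=0$. The angle of $c$ increases at a rate bounded away from zero. So $c$ crosses the sectors in order, spends no time on their boundaries, and moves straight toward $p_j$ inside $\mathcal S_j$.

Along a line that misses the origin, $1/|c|$ is a linear combination of $\cos\theta$ and $\sin\theta$, where $\theta=\arg c$. For two such lines through $p_j$, the difference of these functions is a multiple of $\sin(\arg p_j-\theta)$. Compare the path with the segment from $be^{\mathrm i\theta_{j-1}}$ to $be^{\mathrm i\theta_j}$. Between entry into $\mathcal S_j$ and exit from it, the deviation $1/|c|-1/b$ is multiplied by

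$$\frac{\sin(\arg p_j-\theta_j)}{\sin(\arg p_j-\theta_{j-1})}\in(0,1).$$

The deviation is bounded over an infinite past, so it is zero at every crossing. The clock thus spends exactly time $t_j$ in $\mathcal S_j$, and $w$ follows the prescribed phases.

At the end of a loading phase,

$$|w-by|\le\frac{bG/4+b}{4\|W\|}\le\frac{5bG}{16\|W\|}.$$

At the end of the schedule that follows, $|w|\ge bG-5bG/16>bG/4$. This contradicts the definition of $\mathcal K$.

We conclude that $\limsup|u_t|>bG/4$ almost surely. The lemma follows from

$$\|q^*-q_{\omega_t}\|_{\mu_t}\ge N^{-1/2}\big(\sqrt{1-\rho}\,|u_t|-1\big).\qquad∎$$

**Proof of Theorem 2.** Part (a) is Lemma 2 applied to Proposition 2(a). For part (b), apply Lemma 2 to Proposition 2(b) with $\delta/2$ and $\kappa/(C\log\kappa)$, for a large constant $C$.

For part (c), take the variables from the proof of Proposition 2(a) with $d=k$, and add an independent fair sign $\xi_1$. The states are the vectors $\xi$ and an absorbing state with zero features and reward. State $\xi$ has features $\Lambda^{1/2}\psi(\xi)$ and reward $\xi_1$, and leads to the absorbing state. Let $\bar\mu$ put half of its mass on the law of $\xi$ and half on the absorbing state.

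Define $\mu^{(j)}$ by multiplying $\bar\mu(\xi)$ by $1+\rho\xi_j$. The absorbing state receives the remaining mass, which is $1/2$ or $(1-\rho^2)/2$. Thus $|\mu^{(j)}/\bar\mu-1|\le\rho$. For $w=\Lambda^{1/2}\omega$, the mean update direction is $\frac12\Lambda(\rho y_1-w)$ under $\mu^{(1)}$, and $-\frac12\Lambda B_jw$ under $\mu^{(j)}$ for $j\ge2$.

These are the phases of Step 1 with $b=\rho$. Run the noiseless clock $c_{t+1}=c_t+\frac12\alpha_t\lambda_c(p_j-c_t)$ outside the learner, where $j$ indexes a sector containing $c_t$, and let that sector choose the phase. This defines a deterministic sequence $\mu_t$. Steps 3 and 4 apply with $\eta=0$, and $\limsup|c_t|\le\sqrt2$. Hence $\limsup|w_t|\ge\rho G/4-\sqrt2$ almost surely. The claim follows from $\|q_\omega\|_{\mu_t}^2\ge(1-\rho)|w|^2/2$ and $\Delta_0\le1$. ∎

**Proof of Theorem 3.** (a) In the coordinates of Theorem 1, equation (1) becomes $\dot u=\Sigma(v-u)$ with

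$$|v(t)|\le\rho|u(t)|+2L\gamma^n\big|u(T\lfloor t/T\rfloor)\big| .$$

Extend the solution to negative times by $u=v=u(0)$, and let $A(t)=\sup_{s\le t}|u(s)|$. Proposition 1 gives

$$A(t)\le\Gamma(\rho)\max\{|u(0)|,\,2L\gamma^nA(t)\},$$

so $u$ is bounded.

Let $A_\infty=\limsup|u(t)|$. By the closure property, suitable time shifts of $u$ converge to a bounded solution on $\mathbb R$ with $|u(0)|=A_\infty$ and $|v|\le\rho|u|+2L\gamma^nA_\infty$. Proposition 1 now gives $A_\infty\le2L\gamma^n\Gamma(\rho)A_\infty$, so $A_\infty=0$.

(b) Proposition 2 supplies a schedule with $\gamma^nG>1$. In the second case, we apply it with $\kappa/2$ and $\delta/2$. Put $\hat y=Wy/G$.

Create leaves whose features are $\Lambda^{1/2}$ times the vectors (4), for $(I,y)$ and for each $(B_j,0)$. Every leaf leads to a common chain $x_1,\dots,x_n$ and then to an absorbing state. All rewards are zero. The features outside the leaves are zero, except that $\phi(x_n)=\Lambda^{1/2}\hat y$. With $u=\Lambda^{1/2}\omega$ and frozen value $\bar u$, the target at each leaf is $\gamma^n\hat y^T\bar u$.

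In each period, sample the leaves for $(I,y)$ for time $t_0$, and then those for each $(B_j,0)$ for time $t_j$. Refresh the target at the end. The map over one period is

$$W\Big(e^{-t_0\Lambda}+\gamma^n(I-e^{-t_0\Lambda})\,y\hat y^T\Big).$$

As $t_0\to\infty$, it tends to $\gamma^nG\,\hat y\hat y^T$. Its spectral radius thus exceeds one for large $t_0$.

To obtain full support, mix every distribution with the same small multiple of the uniform distribution. This preserves the shift. By continuity, it also keeps the spectral radius above one and at most doubles the condition number. The solution then diverges for every initial point outside a proper subspace. Finally, $|\Lambda^{-1/2}\phi|\le1+\sqrt{2k}$, so $L=O(\sqrt k)$. ∎
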